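# HOW MANY LEGS DOES A DOGLEG NEED? SHARP BOUNDS FOR BACK TRACKING ALONG POLYGONAL TRUST REGION PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Back tracking replaces the curve of trust region solutions by a straight segment, and dogleg methods replace it by a polygon. We measure the loss of such a path by the worst ratio, over all radii, of the optimal model reduction to the reduction available on the path. Consider positive definite models of arbitrary dimension with condition number at most $\kappa$. The worst-case loss of the best path with $m$ legs lies between $r$ and $r+1$, where $r=(\kappa/16^{2m-1})^{1/(3m)}$. For models whose extreme eigenvalues satisfy $\phi_1<0$ and $\phi_n\le\kappa|\phi_1|$, it lies between $r$ and $r+12$, where $r=(\kappa/16^{2m-2})^{1/(3m-1)}$. The lower bounds hold even for $m$-dimensional subspaces chosen independently of the radius. For a single ray we find the worst-case loss exactly. In the positive definite case, for $\kappa\ge2$ and $0<\eta\le1/2$, keeping the fraction $1-\eta$ of the optimal reduction takes $\Theta(\eta^{-1/4}\log\kappa)$ legs in the worst case.

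*Key words:* Curvilinear paths, Trust region methods, Back tracking, Dogleg methods, Kantorovich inequality.

## 1. Introduction

When a trust region method rejects a trial step, it needs a shorter step for the same quadratic model. Bulteau and Vial [3] take all steps from a curve, such as the optimal path or the modified gradient path. Nocedal and Yuan [10] search along the rejected step. Zhu [15] combines the two ideas: his trial step lies on one of these curves, and back tracking then follows the chord from that step to the origin. He shows that the chord is a direction of sufficient descent, and he observes in his last section that one could also retreat along the curve. This suggests a question. How much model reduction is lost by retreating along a straight line, which line loses least, and how much is recovered by each additional corner?

Some particular paths are well understood. Powell's dogleg [11] and the double dogleg of Dennis and Mei [5] lie in the plane spanned by the gradient and the Newton step. Byrd, Schnabel and Shultz [4] studied minimization over this plane, which gives no uniform fraction of the optimal reduction unless the condition number is bounded. For positive definite models, Yuan [14] proved that the conjugate gradient path of Steihaug [12] keeps half of the optimal reduction at every radius. Wei, Zhu and Xia [13] recently obtained the sharp fraction $0.839\ldots$ for the iterates of projected gradient descent on smooth convex functions, each compared at its own radius. These last two results do not limit the number of legs.

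It is also known that the optimal path lies close to a subspace of small dimension. Al Daas and Gould [1] deduce this from the singular value estimates of Beckermann and Townsend [2], and obtain dimension $O(\log\kappa\log(1/\epsilon))$ for accuracy $\epsilon$. Logarithmically spaced shifts, which we also use, are a standard device in reduced basis methods [7]. Mairal and Yu [8] count the pieces of exact and approximate Lasso paths. We know of no earlier determination of the best fraction of the optimal reduction attainable with a given number of legs, or with a subspace of given dimension.

In this paper we determine the reciprocal of this fraction, in the worst case over models of all dimensions, to within an additive constant. For positive definite models with condition number at most $\kappa$, it equals
$$(\kappa/16^{2m-1})^{1/(3m)}$$
up to an error of at most $1$, both for paths with $m$ legs and for $m$-dimensional subspaces. For models with $\phi_1<0$ and $\phi_n\le\kappa|\phi_1|$, it equals
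$$(\kappa/16^{2m-2})^{1/(3m-1)}$$
up to an error of at most $12$. The path or subspace may depend on the model in any way, but not on the radius.

For positive definite models this has the following consequences. The Newton ray loses a factor of order $\kappa^{1/2}$ in the worst case. The best ray loses a factor of order $\kappa^{1/3}$, and each of the two curves in [15] contains a point whose ray is worst-case optimal. The classical doglegs are no better in order than this one ray, whereas two well-chosen legs lose only about $\kappa^{1/6}/4$.

Section 2 defines the efficiency of a path and gives a test for it. Section 3 treats a single ray exactly. Section 4 constructs the polygonal paths, and Section 5 proves their optimality. Section 6 counts the legs needed for efficiency close to one in the positive definite case. Section 7 gives numerical values of the bounds.

## 2. Curvilinear Paths and Their Efficiency

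### 2.1. Definitions

Let $g\in\Re^n$ be nonzero, and let $B$ be symmetric with eigenvalues $\phi_1\le\dots\le\phi_n$. We write $\|\cdot\|$ for the 2-norm and $\|x\|_A^2=x^TAx$. The predicted reduction and its optimal value are
$$P(\delta)=-g^T\delta-\tfrac12\delta^TB\delta,\qquad P^*(\Delta)=\max_{\|\delta\|\le\Delta}P(\delta).$$
The *efficiency* of a closed set $\mathcal C$ containing the origin is
$$\operatorname{eff}(\mathcal C)=\inf_{\Delta>0}\ \frac{\max\{P(\delta):\delta\in\mathcal C,\ \|\delta\|\le\Delta\}}{P^*(\Delta)} .$$
Its reciprocal is the *loss*. An *$m$-leg path* is a polygonal line that starts at the origin and has at most $m$ segments, the last of which may be a half-line.

Throughout, $\kappa>1$. We consider two classes of models, with $n$ unrestricted:
$$\mathcal M^+(\kappa)=\{(B,g):\phi_1>0,\ \phi_n\le\kappa\phi_1\},\qquad \mathcal M^-(\kappa)=\{(B,g):\phi_1<0,\ \phi_n\le\kappa|\phi_1|\}.$$
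Multiplying $B$ and $g$ by the same positive number changes no efficiency, so we may assume $|\phi_1|=1$. Define
$$E_m^\pm(\kappa)=\inf_{\mathcal M^\pm(\kappa)}\ \sup_{m\text{-leg paths }\Gamma}\operatorname{eff}(\Gamma),\qquad S_m^\pm(\kappa)=\inf_{\mathcal M^\pm(\kappa)}\ \sup_{\dim V\le m}\operatorname{eff}(V),$$
where $V$ ranges over linear subspaces. An $m$-leg path lies in a subspace of dimension at most $m$, so $E_m^\pm\le S_m^\pm$.

### 2.2. Basic properties

Call $\nu\ge0$ *admissible* if $B+\nu I$ is positive definite. For such $\nu$ put
$$\delta(\nu)=-(B+\nu I)^{-1}g,\qquad G(\nu)=g^T(B+\nu I)^{-1}g.$$
The points $\delta(\nu)$ lie on the optimal path. Completing the square gives
$$2P(\delta)-\nu\|\delta\|^2=G(\nu)-\|\delta-\delta(\nu)\|^2_{B+\nu I}.\tag{2.1}$$
This yields the standard bound (see [9])
$$2P^*(\Delta)\le G(\nu)+\nu\Delta^2,\quad\text{with equality for }\Delta=\|\delta(\nu)\|.\tag{2.2}$$

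We call a point $\delta$ *$\theta$-good* if $P(\delta)\ge\theta P^*(\|\delta\|)$. The following test is affine in the squared radius, like the certificate in [13].

**Lemma 2.1.** *Let $0<\theta\le1$. A point $\delta$ is $\theta$-good if, for some admissible $\nu$,*
$$2P(\delta)-\theta\nu\|\delta\|^2\ge\theta G(\nu).\tag{2.3}$$
*Suppose that every point of a path is $\theta$-good. If the path is unbounded, or if its end point satisfies (2.3) with $\nu=0$, then its efficiency is at least $\theta$.*

*Proof.* The first statement follows from (2.2). An unbounded path contains a point of every norm. A path ending at $v$ contains a point of every norm up to $\|v\|$. For larger $\Delta$ we have $2P(v)\ge\theta G(0)\ge2\theta P^*(\Delta)$. □

## 3. Back Tracking along a Ray

The efficiency of a ray is decided at the two ends of the range of radii.

**Lemma 3.1.** *Let $\|d\|=1$, $a=-g^Td\ge0$ and $b=d^TBd$. The ray $\{td:t\ge0\}$ and the line containing it both have efficiency*
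$$\min\Big\{\frac a{\|g\|},\ \frac{a^2}{b\,G(0)}\Big\}\quad\text{if }\phi_1>0,\qquad \min\Big\{\frac a{\|g\|},\ \max\{0,-b\}\Big\}\quad\text{if }\phi_1=-1.$$

*Proof.* Since $P(-td)\le P(td)$ for $t\ge0$, it suffices to treat the ray. The two entries of each minimum are the limits of the ratio as $\Delta\to0$ and as $\Delta\to\infty$. So the efficiency is at most the minimum, which we call $\theta$ and may assume positive.

Take $t>0$, with $t\le a/b$ if $\phi_1>0$, and define $\nu$ by $b+\theta\nu=a/t$. This $\nu$ is admissible, because $b\le-\theta$ in the case $\phi_1=-1$. The left side of (2.3) at $td$ equals $a^2/(b+\theta\nu)$.

Now $1/G(\nu)=\min\{x^T(B+\nu I)x:g^Tx=1\}$, and $g^Tx=1$ implies $\|x\|\ge1/\|g\|$. If $\phi_1>0$, this gives
$$\frac1{G(\nu)}\ge\frac1{G(0)}+\frac\nu{\|g\|^2}\ge\frac{\theta(b+\theta\nu)}{a^2}.$$
If $\phi_1=-1$, it gives
$$\frac1{G(\nu)}\ge\frac{\nu-1}{\|g\|^2}\ge\frac{\theta^2(\nu-1)}{a^2}\ge\frac{\theta(b+\theta\nu)}{a^2}.$$
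Thus (2.3) holds. In the first case $t=a/b$ corresponds to $\nu=0$, and in the second $t$ is unrestricted. Lemma 2.1 completes the proof. □

We use the Kantorovich inequality [6] in the following form. If $A$ is symmetric positive definite with condition number at most $K$, then
$$x^TAx\ge\frac{2\sqrt K}{1+K}\|x\|\,\|Ax\|,\qquad\text{where}\quad\frac{2\sqrt K}{1+K}=\operatorname{sech}(\tfrac12\log K).\tag{3.1}$$

**Theorem 3.2.** (1) *$E_1^+(\kappa)=S_1^+(\kappa)$ is the unique $\theta\in(0,1)$ with*
$$\operatorname{arcsech}\theta+\operatorname{arcsech}\sqrt\theta=\tfrac12\log\kappa.\tag{3.2}$$
*For every model in $\mathcal M^+(\kappa)$, both the optimal path and the modified gradient path contain a point whose ray has efficiency at least $\theta$.*

(2) *$E_1^-(\kappa)=S_1^-(\kappa)=2/(1+\sqrt{5+4\kappa})$.*

*Proof.* (1) Define $K_1,K_2>1$ by
$$\frac{2\sqrt{K_1}}{1+K_1}=\theta,\qquad\frac{2\sqrt{K_2}}{1+K_2}=\sqrt\theta.$$
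Then (3.2) says that $K_1K_2=\kappa$.

Let $p$ be positive and nonincreasing on $[1,\kappa]$, with $\lambda p(\lambda)$ nondecreasing and $p(1)/p(\kappa)=K_1$. Then $p(B)$ has condition number at most $K_1$, and $Bp(B)$ has condition number at most $K_2$. Apply (3.1) with $A=p(B)$, $x=g$, and then with $A=Bp(B)$, $x=B^{-1/2}g$. This shows that, for the direction $-p(B)g$, both entries of the minimum in Lemma 3.1 are at least $\theta$.

The optimal path corresponds to $p(\lambda)=1/(\lambda+\mu)$, and the modified gradient path to $p(\lambda)=(1-e^{-t\lambda})/\lambda$. Both families have the required monotonicity. In each of them $p(1)/p(\kappa)$ takes every value in $(1,\kappa)$.

For the converse, take $B=\operatorname{diag}(\kappa,1)$ and $g=-(\sqrt{K_1},1)^T$. The vector $(1,\sqrt{K_1})^T$ makes the angle $\arccos\theta$ with $-g$. Hence a direction with $a/\|g\|>\theta$ is a positive multiple of $(1,s)^T$ with $|s|<\sqrt{K_1}$. For such a direction,
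$$\frac{a^2}{b\,G(0)}=\frac{(\sqrt{K_1}+s)^2}{(\kappa+s^2)(1+K_1/\kappa)}.$$
This is increasing in $s$ for $|s|\le\sqrt{K_1}$, and it equals $4K_2/(1+K_2)^2=\theta$ at $s=\sqrt{K_1}$. So no line has efficiency above $\theta$.

(2) The stated number $\theta$ is the positive root of $1-(1+\kappa)\theta^2=\theta$. Let $u$ be a unit eigenvector for $\phi_1=-1$ with $g^Tu\le0$. If $g$ is parallel to $u$, take $d=u$. Otherwise write $-g/\|g\|=u\cos\alpha+y\sin\alpha$, where $y\perp u$ is a unit vector and $0<\alpha\le\pi/2$. Take
$$d=u\cos\beta+y\sin\beta,\qquad\beta=\min\{\alpha,\arcsin\theta\}.$$
Then $a/\|g\|=\cos(\alpha-\beta)\ge\theta$ and $b\le-1+(1+\kappa)\theta^2=-\theta$.

For the converse, take $B=\operatorname{diag}(\kappa,-1)$ and $g=(-1,0)^T$. A unit direction with $a>\theta$ has $-b=1-(1+\kappa)a^2<\theta$. □

**Remark 1.** As $\kappa\to\infty$, (3.2) gives $\theta\sim(16/\kappa)^{1/3}$. The optimal direction found above is $-(B+\mu I)^{-1}g$ with $\mu\sim(4\phi_1^2\phi_n)^{1/3}$, where $\kappa=\phi_n/\phi_1$. When the Newton step lies inside the trust region, the algorithm of [15] back tracks along it. By Lemma 3.1 and the sharpness of (3.1), that direction has worst-case efficiency only $2\sqrt\kappa/(1+\kappa)$.

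## 4. Polygonal Paths

For $0<\theta<1$ define $c$, $\chi$ and $Q>1$ by
$$c=1+\sqrt{1-\theta},\qquad\chi=\frac\theta{c^2},\qquad Q^{1/2}+Q^{-1/2}=\frac{2\big(1+\sqrt{(1-\chi)(1-\theta\chi)}\,\big)}{\chi\sqrt\theta}.$$
Note that $c+\theta/c=2$, that $c\ge2-\theta$, and that $c^2\ge4-3\theta$. Consequently
$$\frac1\chi-1\ge\frac{4(1-\theta)}\theta,\qquad\frac1{\theta\chi}-1\ge\frac{4(1-\theta)}{\theta^2},\qquad Q\ge\frac{256(1-\theta)^2}{\theta^3}.\tag{4.1}$$
For the last inequality, use $Q^{1/2}+Q^{-1/2}\ge(4/\chi-2)\theta^{-1/2}\ge(16-14\theta)\theta^{-3/2}$ and $Q^{-1/2}\le\theta^{-1/2}$.

Our vertices are points of the optimal path stretched by the factor $c$. We write $v(\mu)=c\,\delta(\mu)$.

**Lemma 4.1.** *Let the eigenvalues of $B$ lie in $[0,\Lambda]$, and let $\mu>0$.*

(1) *If $\Lambda\le(1/(\theta\chi)-1)\mu$, then every point of the segment $[0,v(\mu)]$ is $\theta$-good.*

(2) *If $0<\mu'\le\mu\le Q\mu'$, then every point of the segment $[v(\mu),v(\mu')]$ is $\theta$-good.*

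(3) *If $\phi_1\ge1$ and $\mu\le1/\chi-1$, then $v(\mu)$ satisfies (2.3) with $\nu=0$.*

*Proof.* We first show that $\delta=-cH(B)^{-1}g$ satisfies (2.3) whenever $\nu$ is admissible and
$$\lambda+\theta\nu\le H(\lambda)\le(\lambda+\nu)/\chi\tag{4.2}$$
at each eigenvalue $\lambda$. Put
$$p=\frac c{H(\lambda)},\qquad X=(\lambda+\theta\nu)p,\qquad Y=\frac\theta{(\lambda+\nu)p}.$$
By (4.2), $X\le c$ and $Y\le c$. Also $XY\le\theta$. From $(c-X)(c-Y)\ge0$ we obtain $X+Y\le c+\theta/c=2$, that is,
$$2p-(\lambda+\theta\nu)p^2\ge\frac\theta{\lambda+\nu}.$$
Multiplying by the squared components of $g$ in an eigenbasis and summing gives (2.3).

(1) The point $tv(\mu)$, $0<t\le1$, has $H=(\lambda+\mu)/t$. Take $\theta\nu=\mu/t$. The left inequality in (4.2) is clear. The right one follows from $\chi(\Lambda+\mu)\le\mu/\theta$.

(2) The point $(1-t)v(\mu)+tv(\mu')$ has
$$H(\lambda)=\frac{(\lambda+\mu)(\lambda+\mu')}{\lambda+w},\qquad w=(1-t)\mu'+t\mu.\tag{4.3}$$
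Put $M=\sqrt{\mu\mu'}$ and take $\theta\nu=M^2/w$. Since $\mu'\le w\le\mu$, we have $w+M^2/w\le\mu+\mu'$. This gives the left inequality in (4.2). For the right one,
$$\begin{aligned}
(\lambda+\nu)(\lambda+w)-\chi(\lambda+\mu)(\lambda+\mu')
&=(1-\chi)\lambda^2+\big(\nu+w-\chi(\mu+\mu')\big)\lambda+(1/\theta-\chi)M^2\\
&\ge\lambda M\Big[\frac{2+2\sqrt{(1-\chi)(1-\theta\chi)}}{\sqrt\theta}-\chi\,\frac{\mu+\mu'}M\Big].
\end{aligned}$$
Here the arithmetic-geometric mean inequality was applied to $\nu+w$ and to the two outer terms. The bracket is nonnegative by the definition of $Q$.

(3) For $\lambda\ge1$ we have $\lambda\le\lambda+\mu\le\lambda/\chi$, which is (4.2) with $\nu=0$. □

From now on we write
$$r_m^+=\Big(\frac\kappa{16^{2m-1}}\Big)^{1/(3m)},\qquad r_m^-=\Big(\frac\kappa{16^{2m-2}}\Big)^{1/(3m-1)}.$$

### 4.1. Positive definite models

**Theorem 4.2.** *Let the eigenvalues of $B$ lie in $[1,\kappa]$, let $m\ge1$, and put $\theta=1/(r_m^++1)$. The path with vertices*
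$$0,\ v(\mu_1),\ \dots,\ v(\mu_m),\qquad\mu_j=(1/\chi-1)Q^{m-j},$$
*consists of $\theta$-good points and has efficiency at least $\theta$.*

*Proof.* Write $r=r_m^+=(1-\theta)/\theta$. The three quantities in (4.1) are at least $4r$, $4r^2$ and $256r^3$, respectively. Hence
$$\Big(\frac1{\theta\chi}-1\Big)\mu_1\ge16^{2m-1}r^{3m}=\kappa.$$
Lemma 4.1 therefore covers every leg and the end point, and Lemma 2.1 applies. □

**Remark 2.** The shifts depend only on $m$ and the spectral bounds, so the $m$ linear systems can be solved independently. Wherever a back tracking search stops on this path, its step achieves the fraction $\theta$ of the best reduction possible for that length.

### 4.2. Models with negative curvature

Here the last leg is a half-line. Like the hard case piece of the paths in [3, 15], it uses an eigenvector for $\phi_1$.

**Theorem 4.3.** *For every $m\ge1$, every model in $\mathcal M^-(\kappa)$ has an $m$-leg path of efficiency at least $\theta=1/(r_m^-+12)$.*

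*Proof.* For $m=1$ this follows from Theorem 3.2, so let $m\ge2$ and $\phi_1=-1$. If $g$ is an eigenvector of $B$, the optimal path itself has at most two legs. We exclude this case.

Put $A=B+I$, whose eigenvalues lie in $[0,\kappa+1]$. Let $P_A$, $P_A^*$ and $G_A$ refer to the model $(A,g)$. Then
$$P(\delta)=P_A(\delta)+\tfrac12\|\delta\|^2,\qquad P^*(\Delta)\le P_A^*(\Delta)+\tfrac12\Delta^2.$$
So, with $\widetilde P(\delta)=P_A(\delta)+\frac{1-\theta}2\|\delta\|^2$, a point $\delta$ is $\theta$-good for $(B,g)$ as soon as
$$\widetilde P(\delta)\ge\theta P_A^*(\|\delta\|).\tag{4.4}$$
In particular, every point that is $\theta$-good for $(A,g)$ is $\theta$-good for $(B,g)$.

*The first $m-1$ legs.* Note that $\theta<1/12$. Set
$$\mu=\frac{64(1-11\theta)}{\theta^3},\qquad\mu_j=\mu Q^{m-1-j},\qquad v_j=-c(A+\mu_jI)^{-1}g\quad(1\le j\le m-1).$$
With $r=r_m^-$ we have $(1-11\theta)/\theta=r+1$. Hence $\mu\ge64(r+1)^3$. By (4.1), also $1/(\theta\chi)-1\ge4(r+1)^2$ and $Q\ge256(r+1)^3$. Therefore
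$$\Big(\frac1{\theta\chi}-1\Big)\mu_1\ge256^{m-1}(r+1)^{3m-1}\ge\kappa+1.$$
By Lemma 4.1 applied to $A$, the polygon $0,v_1,\dots,v_{m-1}$ consists of $\theta$-good points.

*The last leg.* Write $v=v_{m-1}$ and
$$\hat g=g+\big(A-(1-\theta)I\big)v=\psi(A)g,\qquad\psi(\lambda)=1-\frac{c(\lambda-1+\theta)}{\lambda+\mu}.$$
The function $\psi$ has at most one zero and $g$ is not an eigenvector, so $\hat g\ne0$. Put
$$x=-(A+I)^{-1}\hat g,\qquad Z=-\hat g^Tx=x^TAx+\|x\|^2>0.$$
Choose a unit vector $u$ with $Au=0$ and $\hat g^Tu\le0$. Since $\|x\|^2\le Z$, there is $s\ge0$ such that $d=x+su$ satisfies $\|d\|^2=Z/(1-\theta)$. Then
$$-\hat g^Td\ge Z,\qquad d^TAd=x^TAx\le(1-\theta)\|d\|^2.$$

The last leg consists of the points $\delta=v+td$, $t\ge0$. With $\beta=(1-\theta)/(1+\theta)$, they satisfy
$$\widetilde P(\delta)\ge P_A(v)+tZ,\qquad\|\delta\|^2\le(1+1/\theta)\|v\|^2+t^2Z/\beta.$$
Choose $\nu=\min\{\theta\mu/2,\ \beta/(\theta t)\}$, where the second entry is $+\infty$ if $t=0$. Then
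$$2\widetilde P(\delta)-\theta\nu\|\delta\|^2\ge2P_A(v)-\theta\mu\|v\|^2+tZ.$$
By (2.2), inequality (4.4) follows if the right side is at least $\theta G_A(\nu)$. In an eigenbasis of $A$, and using $c(2-c)=\theta$, it suffices to prove for all $\lambda\ge0$ that
$$F(\lambda):=\frac{\theta\lambda+\gamma\mu}{(\lambda+\mu)^2}+\frac{t\,\psi(\lambda)^2}{\lambda+1}\ge\frac\theta{\lambda+\nu},\qquad\text{where }\gamma=c(2-c\theta)\ge4-6\theta.\tag{4.5}$$

If $\lambda\ge\theta\mu$, then $(\gamma-2\theta)\lambda\ge\theta\mu$. This says that the first term of $F$ is at least $\theta/\lambda$, so (4.5) holds.

Now let $\lambda<\theta\mu$. Then $\psi(\lambda)\ge1-2\theta$ and $\gamma/(1+\theta)^2\ge4(1-4\theta)$, whence
$$F(\lambda)\ge(1-4\theta)\Big[\frac4\mu+\frac t{\lambda+1}\Big].$$
There are three cases.

(a) If $\nu=\theta\mu/2$, then $F(\lambda)\ge2/\mu=\theta/\nu$.

(b) If $t=\beta/(\theta\nu)$ and $\nu\le1/\theta$, then
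$$(\lambda+\nu)F(\lambda)\ge(1-4\theta)\,t\min\{1,\nu\}\ge(1-4\theta)\beta\ge\theta.$$

(c) If $t=\beta/(\theta\nu)$ and $\nu>1/\theta$, write $\lambda+\nu=(\lambda+1)+(\nu-1)$. The Cauchy–Schwarz inequality gives
$$(\lambda+\nu)F(\lambda)\ge(1-4\theta)\Big(\sqrt t+2\sqrt{\frac{\nu-1}\mu}\Big)^2\ge8(1-4\theta)\sqrt{\frac{(1-\theta)\beta}{\theta\mu}}\ge\theta.$$
The last step uses $(1-4\theta)^2(1-\theta)\beta\ge1-11\theta$.

This proves (4.5). The path is unbounded, so Lemma 2.1 applies. □

## 5. Optimality Analysis

We now construct a model in $\Re^{m+1}$ for which every hyperplane fails at some radius.

**Lemma 5.1.** *For all $m\ge1$ we have $S_m^\pm(\kappa)\le1/r_m^\pm$.*

*Proof.* Put $\theta=1/r_m^\pm$. We may assume $\theta<1$.

*The positive definite case.* Take $B=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$ and $g_j=-\sqrt{a_j}$, and write $b_j=a_j/\lambda_j$. Choose these positive numbers so that
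$$\frac{a_j}{a_{j-1}}=\begin{cases}\theta^2/4,&j=1,\\ \theta^2/16,&1<j\le m,\end{cases}\qquad\frac{b_{j-1}}{b_j}=\begin{cases}\theta/16,&1\le j<m,\\ \theta/4,&j=m.\end{cases}\tag{5.1}$$
Then $\lambda_0>\dots>\lambda_m$ and $\lambda_0/\lambda_m=16^{2m-1}\theta^{-3m}=\kappa$.

A subspace $V$ of dimension at most $m$ is orthogonal to some $z\ne0$. Let $i$ maximize $|z_j|/\sqrt{a_j}$, and put $\tilde g=g-(g_i/z_i)z$. Then
$$\tilde g_i=0,\qquad\tilde g_j^2\le4a_j,\qquad\tilde g^T\delta=g^T\delta\quad\text{for }\delta\in V.$$

If $i=0$, then $\|\tilde g\|^2\le4\sum_{j\ge1}a_j\le\theta^2\|g\|^2$. Letting $\Delta\to0$ gives $\operatorname{eff}(V)\le\theta$.

Let $i>0$. For $\delta\in V$ and $\nu\ge0$, completing the square gives
$$2P(\delta)-\theta\nu\|\delta\|^2\le U(\nu):=\sum_{j\ne i}\frac{\tilde g_j^2}{\lambda_j+\theta\nu}.$$
It suffices to find $\nu$ with $U(\nu)\le\theta G(\nu)$. Indeed, the equality case of (2.2) then shows that the ratio at $\Delta=\|\delta(\nu)\|$ is at most $\theta$.

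If $i=m$, take $\nu=0$. Then $U(0)\le4\sum_{j<m}b_j\le\theta\sum_jb_j=\theta G(0)$.

If $0<i<m$, take $\nu=\lambda_i$ and write $T_j=a_j/(\lambda_j+\nu)$. For $j>i$, the $j$-th term of $U(\nu)$ is at most
$$\frac{4a_j}{\theta\nu}=\frac{\theta a_{j-1}}{4\nu}\le\frac\theta2T_{j-1}.\tag{5.2}$$
For $j<i$, it is at most $4b_j=\theta b_{j+1}/4\le\theta T_{j+1}/2$. In these bounds $T_i$ occurs twice and every other $T_j$ at most once. Hence $U(\nu)\le\theta G(\nu)$.

*The case of negative curvature.* For $m=1$ the result follows from Theorem 3.2, so let $m\ge2$. Impose (5.1) only for $1\le j\le m-1$, and take
$$\lambda_{m-1}=4/\theta^2,\qquad\lambda_m=-1,\qquad g_m=0.$$
Then $\lambda_0=256^{m-1}\theta^{1-3m}=\kappa$.

Put $\omega_j=\sqrt{a_j}$ for $j<m$ and $\omega_m=\sqrt{(1-\theta/4)b_{m-1}}$. Let $i$ maximize $|z_j|/\omega_j$.

If $i<m$, define $\tilde g$ as before. The bounds for $j<m$ are unchanged, and
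$$\tilde g_m^2\le\omega_m^2=(1-\theta/4)\,\theta^2a_{m-1}/4.$$
For $i=0$ we again obtain $\|\tilde g\|\le\theta\|g\|$. For $0<i<m$, the choice $\nu=\lambda_i\ge4/\theta^2$ gives $\theta\nu-1\ge(1-\theta/4)\theta\nu>0$. Thus $B+\theta\nu I$ is positive definite, and the last term of $U(\nu)$ is at most $\theta a_{m-1}/(4\nu)$, exactly as in (5.2). The previous argument applies.

If $i=m$, then for $\delta\in V$ the Cauchy–Schwarz inequality gives
$$\delta_m^2=\Big(\sum_{j<m}\frac{z_j}{z_m}\delta_j\Big)^2\le\frac{\sum_{j<m}b_j}{\omega_m^2}\sum_{j<m}\lambda_j\delta_j^2\le\frac{\sum_{j<m}\lambda_j\delta_j^2}{(1-\theta/4)(1-\theta/16)}.$$
Hence $\delta^TB\delta\ge-\theta\delta_m^2\ge-\theta\|\delta\|^2$ on $V$. Since $P^*(\Delta)\ge\Delta^2/2$, letting $\Delta\to\infty$ gives $\operatorname{eff}(V)\le\theta$. □

Theorems 4.2 and 4.3 and Lemma 5.1 together prove our main result.

**Theorem 5.2.** *For every $\kappa>1$ and every $m\ge1$,*
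$$r_m^+\le\frac1{S_m^+(\kappa)}\le\frac1{E_m^+(\kappa)}\le r_m^++1,\qquad r_m^-\le\frac1{S_m^-(\kappa)}\le\frac1{E_m^-(\kappa)}\le r_m^-+12.$$

**Remark 3.** Back tracking uses only the radii below the current one. This does not improve the worst case, because replacing $g$ by $\epsilon g$ multiplies all the radii in the proof of Lemma 5.1 by $\epsilon$.

The classical doglegs are far from the bound for $m=2$.

**Proposition 5.3.** *There is a model in $\mathcal M^+(\kappa)$ for which the plane $\operatorname{span}\{g,B^{-1}g\}$ has efficiency at most $8\kappa^{-1/3}$.*

*Proof.* Put $R=\kappa^{1/3}$, $B=\operatorname{diag}(1,R^{-1},R^{-3})$ and $g=-(1,1,R^{-1})^T$. The point $(0,R,0)^T$ shows that $P^*(R)\ge R/2$. The plane has the equation
$$(R^2-R^{-1})\delta_2=(R^2-1)\delta_1+(R-1)\delta_3,$$
so $|\delta_2|\le|\delta_1|+|\delta_3|/R$ on it. For its points with $\|\delta\|\le R$, we obtain $P(\delta)\le2|\delta_1|-\frac12\delta_1^2+2|\delta_3|/R\le4$. □

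## 6. Further Properties: Efficiency Close to One

Let $N(\kappa,\eta)$ be the least $m$ such that every model in $\mathcal M^+(\kappa)$ has an $m$-leg path of efficiency at least $1-\eta$. Linear interpolation of a smooth curve suggests the order $\eta^{-1/4}$. We show that no placement of the vertices does better, and that the dependence on $\kappa$ is a factor $\log\kappa$.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ such that, for $\kappa\ge2$ and $0<\eta\le1/2$,*
$$c_0\,\eta^{-1/4}\log\kappa\le N(\kappa,\eta)\le\lceil\eta^{-1/4}\rceil+\lceil\eta^{-1/4}\log(1+\kappa)\rceil.$$

*Proof. Upper bound.* Let the eigenvalues lie in $[1,\kappa]$. By (2.1), the point $-H(B)^{-1}g$ satisfies (2.3) with $\theta=1-\eta$ if
$$\varepsilon:=\max_{1\le\lambda\le\kappa}\Big|\frac{\lambda+\nu}{H(\lambda)}-1\Big|\le\sqrt\eta.$$
On a segment $[\delta(\mu),\delta(\mu')]$ with $\mu>\mu'\ge0$, the function $H$ is given by (4.3).

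For $\mu'>0$, the choice $\nu=\mu\mu'/w$ gives $2\sqrt{\mu\mu'}\le\nu+w\le\mu+\mu'$, and so
$$\varepsilon=\max_\lambda\frac{\lambda(\mu+\mu'-\nu-w)}{(\lambda+\mu)(\lambda+\mu')}\le\kappa\big(\mu'^{-1/2}-\mu^{-1/2}\big)^2.$$
At a point $t\delta(\mu')$ of the segment $[0,\delta(\mu')]$, the choice $\nu=\mu'/t$ gives $\varepsilon\le\kappa/\mu'$. Hence, with $J=\lceil\eta^{-1/4}\rceil$, the shifts $\kappa J^2/j^2$, $j=1,\dots,J$, lead from $0$ to $\delta(\kappa)$ in $J$ legs with $\varepsilon\le J^{-2}\le\sqrt\eta$.

The alternative choice $\nu=\mu+\mu'-w$ gives
$$\varepsilon=\frac{(\mu-w)(w-\mu')}{(1+\mu)(1+\mu')}\le\sinh^2\Big(\frac12\log\frac{1+\mu}{1+\mu'}\Big).$$
This is at most $\sqrt\eta$ when the logarithm is at most $\eta^{1/4}$. So $\lceil\eta^{-1/4}\log(1+\kappa)\rceil$ further legs, equally spaced in $\log(1+\mu)$, reach $\delta(0)$. Lemma 2.1 applies.

*Lower bound.* An efficiency of at least $1/2$ on all of $\mathcal M^+(\kappa)$ forces $r_m^+\le2$ by Theorem 5.2, and hence $\kappa\le2^{11m}$. This settles the range $\eta>24^{-2}$. Assume from now on that $\eta\le24^{-2}$.

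If $\kappa\ge400^3$, put $R=400$ and $L=\lfloor\log\kappa/(3\log R)\rfloor$. Otherwise put $R=2^{1/3}$ and $L=1$. In both cases $L$ is at least an absolute constant times $\log\kappa$. Take
$$B=\operatorname{diag}(R^{-3j})_{j=0}^L,\qquad g_j=-R^{-j}.$$
This model belongs to $\mathcal M^+(\kappa)$. Let $\Gamma$ be an $m$-leg path for it with efficiency at least $1-\eta$.

For a *level* $i\in\{0,\dots,L-1\}$ and $s\in[1,2]$, put $\nu=sR^{-3i}$ and $\Delta=\|\delta(\nu)\|$. Then
$$G(\nu)\le\sum_{j\le i}R^j+R^{3i}\sum_{i<j\le L}R^{-2j}\le2R^i.$$
Each of $\nu\Delta^2$, $\|\delta(\nu)\|_B^2$ and $P^*(\Delta)$ is at most $G(\nu)$.

Choose $x=x(i,s)\in\Gamma$ with $\|x\|\le\Delta$ and $P(x)\ge(1-\eta)P^*(\Delta)$. By (2.1) and (2.2),
$$\|x-\delta(\nu)\|^2_{B+\nu I}\le4\eta R^i,\qquad\text{hence}\qquad\|x-\delta(\nu)\|\le2\sqrt\eta\,R^{2i}.\tag{6.1}$$
The $i$-th coordinate of $\delta(\nu)$ is $R^{2i}/(1+s)$, so that of $x$ is at least $R^{2i}/4$. It follows that
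$$\tfrac14R^{2i}\le\|x\|\le2R^{2i},\qquad\tfrac14R^{i/2}\le\|x\|_B\le2R^{i/2}.\tag{6.2}$$

First, a line contains such points from at most two levels. Suppose that $x,y,z$ are collinear and have levels $i<j<l$, so that $R=400$. By (6.2), $y=x+t(z-x)$ with $|t|\le15R^{2j-2l}$. Then
$$\|y\|_B\le2R^{i/2}+60R^{2j-2l}R^{l/2}\le\big(2R^{-1/2}+60R^{-3/2}\big)R^{j/2}<\tfrac14R^{j/2},$$
which contradicts (6.2).

Second, suppose that $x(i,s_1)$, $x(i,s_2)$ and $x(i,s_3)$ are collinear, with $s_1<s_2<s_3$. Project on the coordinates $i$ and $i+1$, and divide by $R^{2i}$. By (6.1), the three points
$$\Big(\frac1{s_q+1},\ \frac{R^{-1}}{s_q+R^{-3}}\Big),\qquad q=1,2,3,$$
lie in a strip of width $4\sqrt\eta$. The triangle they form has diameter at most $2(s_3-s_1)$, so its area is at most $8\sqrt\eta\,(s_3-s_1)$. On the other hand, its area equals
$$\frac{1-R^{-3}}{2R}\cdot\frac{(s_2-s_1)(s_3-s_2)(s_3-s_1)}{\prod_q(s_q+1)(s_q+R^{-3})}.$$
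Thus $(s_2-s_1)(s_3-s_2)\le C^2\sqrt\eta$ for an absolute constant $C$.

Now let $s$ run over a grid in $[1,2]$ of spacing $2C\eta^{1/4}$, starting at $1$. This gives at least $L\eta^{-1/4}/(2C)$ pairs $(i,s)$. By the two facts above, each leg contains $x(i,s)$ for at most four pairs. Hence $m\ge L\eta^{-1/4}/(8C)$. □

## 7. Numerical Values

The table evaluates Remark 1, Proposition 5.3 and Theorem 5.2 for positive definite models with $\kappa=10^{12}$. Its entries come from the formulas, not from experiments.

| Search set | Worst-case loss |
|---|---|
| Newton ray | about $5\cdot10^5$ |
| Plane of the classical doglegs | at least $1250$ |
| Best ray | between $3968$ and $3970$ |
| Best path with two legs | between $25$ and $26$ |
| Best path with three legs | between $4.6$ and $5.7$ |
| Best path with four legs | between $1.9$ and $3$ |

All our results concern the quadratic model at a single iterate, and we make no claim about the number of outer iterations. Each vertex of our paths costs a linear solve, whereas a conjugate gradient leg costs one matrix-vector product. For a method that fixes its search set before it knows the accepted step length, the theorems determine what a given number of legs can guarantee.
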